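# The Limits of Composition under the Hierarchical Pitman-Yor Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can the vector of a phrase be computed from the context distributions of its words? We study this question for the Hierarchical Pitman-Yor Process, whose exact analysis Tian, Okazaki and Inui left open. We assume that the contexts of the phrase, and of the remaining tokens of each word, are independent draws given the unigram distribution. Let $\alpha$ and $\gamma$ be the context and unigram discounts, and let a fraction $\pi$ of each word's tokens lie outside a $k$-word phrase. For power transforms of exponent $\lambda\le1$, put $\mu=\max(\alpha/2,\lambda/\gamma)$. As the lexicon grows and then $\pi\to0$, averaging has relative bias $\pi^{\min(1,\mu)+o(1)}$ in probability. The least bias of any composition operator is $\pi^{\min(1,k\mu)+o(1)}$, attained by the entrywise minimum. In particular, for logarithmic vectors of two-word phrases, no operator has bias linear in $\pi$. At fixed $\pi$, we find the exact limiting least bias for every transform meeting a square-integrability condition, and prove that the power $\alpha\gamma/2$ does strictly better than each of them. We also prove an asymptotically sharp lower bound on additive composition for arbitrary bounded embeddings that discard a growing list of the most frequent context words.

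**Keywords:** Compositional Distributional Semantics · lower bounds · Hierarchical Pitman-Yor Process · stable laws · maximal correlation

## 1 Introduction

An upper bound on approximation error tells us when a method is adequate. To learn whether a better method exists, we need a lower bound. In this article we prove lower bounds for the composition of word vectors into phrase vectors, together with constructions that attain them.

A word or phrase is commonly represented by applying a function $F$ to the probabilities of the words in its context. Since phrases are rare, their vectors are often approximated by averages of word vectors (Mitchell and Lapata 2010). Tian et al. (2017) call the error of this approximation on an infinite corpus its *bias*. Under idealized Zipf-type assumptions, and for $F'(x)=x^{\lambda-1}$ with $\lambda<1/2$, they state the bias bound

$$\sqrt{\tfrac12(\pi_1^2+\pi_2^2+\pi_1\pi_2)},\tag{1}$$

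where $\pi_j$ is the fraction of tokens of the $j$-th word that lie outside the phrase. To support their assumptions they appeal to the Hierarchical Pitman-Yor Process (Teh 2006). They leave its precise analysis open, and study a modified process instead.

We analyze the original process, taking the phrase and the remaining tokens of each word to be independent draws from it. The process does not satisfy the idealized assumptions exactly, so we neither use (1) nor test it under its own hypotheses. We ask what can be achieved in the generative model behind it.

In Section 2.1 we define the model, and in Section 2.2 we describe the results informally. Section 2.3 states three theorems, which are proven in Sections 2.4–2.6. With $\alpha,\gamma\in(0,1)$ the two discount parameters, they have the following applications in this model.

1. For two-word phrases and $\lambda\le\alpha\gamma/2$, which includes the logarithm, no operator on the words' context distributions satisfies (1) or any constant multiple of it (Section 3.1).
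2. The power $\lambda=\alpha\gamma/2$ permits a smaller limiting bias than every transform in a natural weighted $L^2$ class, including all smaller powers (Section 3.2).
3. Changing the embedding does not repair addition. For bounded, nondegenerate embeddings that discard sufficiently many frequent context words, its root mean square bias is at least of order $\pi^{\alpha/2}$ (Section 3.3).

Section 4 reviews related work and Section 5 concludes. The article contains no experiments.

## 2 Theory

### 2.1 Notation and Phrase Model

**Notation 1.** Let $p_1\ge p_2\ge\cdots$ be unigram probabilities drawn from a Pitman-Yor Process with discount $\gamma\in(0,1)$. Almost surely

$$p_i\sim Z\,i^{-1/\gamma}\quad\text{for some }Z\in(0,\infty)\tag{2}$$

(Pitman 2006, Chapter 3). We condition on $p$ throughout.

Fix $\alpha\in(0,1)$ and $\theta>-\alpha$. A *draw* is a distribution $P=(P_i)$ obtained by taking Pitman-Yor weights with parameters $(\alpha,\theta)$ and assigning each weight to a word sampled independently from $p$. This is the limiting context distribution of the hierarchical process. Our $(\alpha,\theta,\gamma)$ is $(\alpha_1,\theta_1,\alpha_2)$ in Tian et al. We put

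$$\kappa:=\alpha\gamma.$$

**Definition 1.** For a phrase of $k\ge2$ words, let $P^0,\dots,P^k$ be independent draws. The phrase has context distribution $P^0$, and the tokens of the $j$-th word outside the phrase have context distribution $P^j$. For given $\pi_j\in(0,1)$, the $j$-th word therefore has context distribution

$$Q^j:=(1-\pi_j)P^0+\pi_jP^j.$$

This mixture is the decomposition on which Tian et al. base their theory. Independence is the zero-correlation case of their Assumption (C).

**Definition 2.** For a Borel function $f:(0,\infty)\to\mathbb R$, called a *transform*, the vector of $P$ on a lexicon of size $n$ is

$$\mathbf x_n(P):=\bigl(f(nP_i)\bigr)_{1\le i\le n}.$$

The *power transforms* are $f_\lambda(x):=\int_0^x(1+u)^{\lambda-1}du$ for $\lambda\le1$. Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$, where $\nu(dx):=\kappa x^{-1-\kappa}dx$. We call $f$ *subcritical* if $0<\|f\|_\nu<\infty$, and we call $f_{\kappa/2}$ *critical*.

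The transform $f_\lambda$ is subcritical exactly when $\lambda<\kappa/2$. Since $F(P_i+1/n)=n^{-\lambda}f_\lambda(nP_i)+F(1/n)$, power transforms give the vectors of Tian et al. before centering and scaling. We restore these two steps in Section 3.1.

**Notation 2.** Let $S$ be a positive stable variable with $\mathbb Ee^{-uS}=e^{-u^\alpha}$. We use two classical facts.

- The density $g$ of $S$ is continuous on $\mathbb R$, positive on $(0,\infty)$, and asymptotic to a constant multiple of $x^{-1-\alpha}$ at infinity. Also $\mathbb ES^a<\infty$ for every real $a<\alpha$ (Zolotarev 1986).
- Take an $\alpha$-stable subordinator on $[0,1]$ with total $T$, and reweight its law by $T^{-\theta}/\mathbb ES^{-\theta}$. Its jumps divided by $T$ are then Pitman-Yor weights with parameters $(\alpha,\theta)$ (Perman et al. 1992; Pitman and Yor 1997).

Cutting $[0,1]$ into intervals of lengths $p_i$, we can thus write a draw as

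$$P_i=(Dp_i)^{1/\alpha}S_i,\qquad D:=T^{-\alpha},\qquad T=\sum_ip_i^{1/\alpha}S_i.\tag{3}$$

Before reweighting, the $S_i$ are independent copies of $S$. The scalar $D$ is known as the *diversity* of the draw.

Write $D_j$ and $S^j_i$ for the variables of $P^j$, and $\mathbf D:=(D_0,\dots,D_k)$. Then

$$Q^j_i=(1-\pi_j)(D_0p_i)^{1/\alpha}\bigl(S^0_i+\varepsilon_jS^j_i\bigr),\qquad \varepsilon_j:=\frac{\pi_j}{1-\pi_j}\Bigl(\frac{D_j}{D_0}\Bigr)^{1/\alpha}.\tag{4}$$

**Definition 3.** An *operator* is a sequence of Borel maps $\mathrm{COMP}_n$ from $(Q^1,\dots,Q^k,\mathbf D)$ to $\mathbb R^n$. It may depend on $p$, on the $\pi_j$ and on all parameters. Its relative bias is

$$\mathcal B_n:=\frac{\|\mathbf x_n(P^0)-\mathrm{COMP}_n\|}{\|\mathbf x_n(P^0)\|},$$

taken as $0$ if the denominator vanishes.

The *average* $\frac1k\sum_j\mathbf x_n(Q^j)$ and the entrywise *minimum* $\min_j\mathbf x_n(Q^j)$ are operators that use only the word vectors. Allowing more information strengthens our lower bounds.

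For a random vector $X$ we write $\operatorname{Var}X:=\mathbb E\|X-\mathbb EX\|^2$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Practical Meaning of the Lower Bounds

Suppose all $\pi_j$ equal a small $\pi$. The table shows the power of $\pi$ at which the bias decays, so a larger entry is better. A bound of the form (1) requires an entry of $1$.

| Transform | Average | Best operator, and the minimum |
|---|---|---|
| $\lambda\le\kappa/2$ | $\alpha/2$ | $\min(1,k\alpha/2)$ |
| $\kappa/2<\lambda\le1$ | $\min(1,\lambda/\gamma)$ | $\min(1,k\lambda/\gamma)$ |

For logarithmic vectors of two-word phrases, the average has bias about $\pi^{\alpha/2}$. The minimum improves this to about $\pi^\alpha$, and nothing improves the exponent further. Taking $\alpha$ close to $1$ does not bring the average near a linear rate, because its exponent stays below $1/2$.

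### 2.3 Formalization

We say that an operator has *exponent at most* $\tau$ if, for every $\eta>0$,

$$\lim_{\pi\to0}\liminf_{n\to\infty}\mathbb P\bigl(\mathcal B_n\ge\pi^{\tau+\eta}\bigr)=1.$$

It has *exponent* $\tau$ if the same also holds for the event $\mathcal B_n\le\pi^{\tau-\eta}$.

**Theorem 1.** *In the model of Definition 1, let $\pi_1=\dots=\pi_k=\pi$ and $f=f_\lambda$ with $\lambda\le1$. Put $\mu:=\max(\alpha/2,\lambda/\gamma)$. Then:*

*(a) Every operator has exponent at most $\min(1,k\mu)$.*

*(b) The minimum has exponent $\min(1,k\mu)$.*

*(c) The average has exponent $\min(1,\mu)$.*

The next theorem gives the exact optimum for fixed $\pi_j$. Let $S_0,\dots,S_k$ be independent copies of $S$, and for a fixed vector $\varepsilon$ put $Y:=(S_0+\varepsilon_jS_j)_{1\le j\le k}$. For $s>0$ define

$$\Phi(s):=\begin{cases}f(s\,\cdot)/\|f\|_\nu\in L^2(\nu)&\text{if $f$ is subcritical},\\ s^{\kappa/2}\in\mathbb R&\text{if $f$ is critical}.\end{cases}$$

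Put

$$\mathcal R_f(\varepsilon):=\frac{\mathbb E\operatorname{Var}(\Phi(S_0)\mid Y)}{\mathbb ES^\kappa},$$

and write $\mathcal R_*$ for this function in the critical case. Finally, let

$$G(x):=\prod_{j=1}^k\min\bigl(1,(\varepsilon_j/x)^\alpha\bigr),\qquad\rho(\varepsilon):=\int_0^1xG(x)\,dx.$$

**Theorem 2.** *In the model of Definition 1, let $f$ be subcritical or critical.*

*(a) Fix the $\pi_j$, and let $\varepsilon$ be the random vector in (4). As $n\to\infty$, every operator satisfies $\mathcal B_n^2\ge\mathcal R_f(\varepsilon)-o_{\mathbb P}(1)$. Some operator satisfies $\mathcal B_n^2\to\mathcal R_f(\varepsilon)$ in probability.*

*(b) If $f$ is subcritical, then $\mathcal R_f>\mathcal R_*$ on $(0,\infty)^k$.*

*(c) On $(0,1]^k$ we have $c\rho\le\mathcal R_*\le C\rho$, with constants depending only on $\alpha,\gamma,k$.*

For $k=2$, the value $\rho(\varepsilon)$ lies between $(\varepsilon_1\varepsilon_2)^\alpha/2$ and $(\varepsilon_1\varepsilon_2)^\alpha/(2-2\alpha)$. For general $k$, if all $\varepsilon_j$ are of order $\pi\to0$, integration gives

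$$\rho(\varepsilon)\asymp\begin{cases}\pi^{k\alpha}&k\alpha<2,\\ \pi^2\ln(1/\pi)&k\alpha=2,\\ \pi^2&k\alpha>2.\end{cases}\tag{5}$$

The first two theorems restrict the representation and leave the operator free. The third restricts the operator to a sum and allows general representations.

**Theorem 3.** *In the model of Definition 1, let $M,d\ge1$. Let $h$ be a Borel function of $(P^0_i)_{i>M}$, and let $h_j$ be a Borel function of $(Q^j_i)_{i>M}$ and $\mathbf D$, all with values in the unit ball of $\mathbb R^d$. Then*

$$\mathbb E\Bigl\|h-\sum_{j=1}^kh_j\Bigr\|^2\ \ge\ \mathbb E\bigl[\mathcal A\cdot\operatorname{Var}(h\mid D_0)\bigr]-\bigl((k+1)^2+4\bigr)\delta_M,\qquad \mathcal A:=\frac1{1+\sum_j\varepsilon_j^{-\alpha}}.$$

*Here $\delta_M\to0$ as $M\to\infty$, and $\delta_M$ does not depend on $d$, the functions or the $\pi_j$. For fixed $\pi_j$, there are such functions for which both sides tend to $\mathbb E\mathcal A>0$ as $M\to\infty$.*

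*Remark 1.* Requiring strictly positive correlation between the phrase and the remaining tokens would not remove the obstruction. With a small probability $\omega$, replace $P^0$ by a uniformly chosen one of $P^1,\dots,P^k$. The marginals are unchanged and $P^1,\dots,P^k$ stay independent. The correlations in question become $\omega/k$, and our theorems still apply on an event of probability $1-\omega$.

All three proofs start by removing the dependence between $D$ and the $S_i$ in (3).

**Lemma 1.** *For $M\ge1$, let $\widetilde{\mathbb P}_M$ be the law under which $\mathbf D$ has its true distribution, and the $S^j_i$ with $0\le j\le k$ and $i>M$ are independent copies of $S$, independent of $\mathbf D$. The true joint law of these variables is absolutely continuous with respect to $\widetilde{\mathbb P}_M$. The total variation distance $\delta_M$ between the two laws tends to $0$.*

*Proof.* By independence it suffices to treat one draw. Put $r:=\sum_{i>M}p_i<1$ and $U:=\sum_{i>M}p_i^{1/\alpha}S_i$. Before reweighting, $U$ is distributed as $r^{1/\alpha}S$. The difference $T-U$ is independent of $(S_i)_{i>M}$ and has the density $g_{1-r}$ of $(1-r)^{1/\alpha}S$.

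Take as reference measure the product of $dt$ and the law of independent stable variables. The true and decoupled laws of $(T,(S_i)_{i>M})$ then have densities

$$\frac{t^{-\theta}g_{1-r}(t-U)}{\mathbb ES^{-\theta}}\qquad\text{and}\qquad\frac{t^{-\theta}g(t)}{\mathbb ES^{-\theta}}.$$

The second is positive, which gives absolute continuity. Their total variation distance is

$$\frac1{2\,\mathbb ES^{-\theta}}\ \mathbb E\int_0^\infty t^{-\theta}\bigl|g_{1-r}(t-r^{1/\alpha}S)-g(t)\bigr|\,dt.$$

This tends to $0$ with $r$, by continuity of $g$ and Scheffé's Lemma. ∎

*Remark 2.* Thus, given the diversity, the ratios $P_i/p_i^{1/\alpha}$ of rare words are asymptotically independent stable variables. Their tail index is $\alpha$ for every $\theta$. For their modified process, Tian et al. instead choose $\theta=1$ in order to obtain tail index $1$.

By the *decoupled setting* we mean $\widetilde{\mathbb P}_1$ conditioned on $\mathbf D$. There $\varepsilon$ is fixed, constants may depend on $\mathbf D$, and the pairs

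$$(S^0_i,Y_i),\qquad Y_i:=(S^0_i+\varepsilon_jS^j_i)_j,\qquad i\ge2,$$

are independent copies of $(S_0,Y)$. Two observations let us work in this setting.

- Since $Q^j_1=1-\sum_{i\ge2}Q^j_i$, the output of any operator is a function of $(Y_i)_{i\ge2}$. We set it to zero on inputs that are not probability distributions.
- Events whose probability tends to $0$ in this setting for almost every $\mathbf D$ also have true probability tending to $0$. This follows from bounded convergence and absolute continuity. It applies as $n\to\infty$ and as $\pi\to0$, because neither law in Lemma 1 depends on $n$ or $\pi$.

### 2.4 Why is $\lambda=\kappa/2$ optimal?

A change of variables shows that $\|\Phi(s)\|=s^{\kappa/2}$, whatever the transform. Hence

$$\|\Phi(s)-\Phi(s')\|\ge|s^{\kappa/2}-s'^{\kappa/2}|.\tag{6}$$

So confusing $s$ with $s'$ costs least under the critical transform. The following law of large numbers connects this observation to the bias.

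In the decoupled setting, put $y_i:=n(D_0p_i)^{1/\alpha}$, so that $nP^0_i=y_iS^0_i$. Also put

$$m:=(ZD_0)^\gamma n^\kappa,\qquad N:=\begin{cases}m\|f\|_\nu^2&\text{if $f$ is subcritical},\\(2/\kappa)^2\,m\ln m&\text{if $f$ is critical}.\end{cases}$$

Let $\xi_i:=f(y_iS^0_i)$ and $\bar\xi_i:=\mathbb E[\xi_i\mid Y_i]$ for $2\le i\le n$.

Call a positive function $B$ of $(S_0,\dots,S_k)$ *tame* if it has a density bounded by $C\min(u^{-1},u^{-1-\alpha})$. Write $B_i$ for its copy at coordinate $i$. Positive multiples of $S_0$ and of $S_0+\varepsilon_jS_j$ are tame, being scaled stable variables. A finite minimum of tame variables is tame, since its density is at most the sum of theirs.

**Lemma 2.** *Let $f$ be subcritical or critical. In the decoupled setting the following hold as $n\to\infty$, with limits in probability.*

*(a) For finitely many tame $B^l$ and reals $a_l$,*
$$\frac1N\sum_{i=2}^n\Bigl(\sum_la_lf(y_iB^l_i)\Bigr)^2\to\mathbb E\Bigl\|\sum_la_l\Phi(B^l)\Bigr\|^2.$$

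*(b) $\|\xi-\bar\xi\|^2/N\to\mathbb E\operatorname{Var}(\Phi(S_0)\mid Y)$.*

*(c) $\langle\xi-\bar\xi,\mathbf e_n\rangle^2/N\to0$ for any unit vectors $\mathbf e_n$ that are functions of $(Y_i)_{i\ge2}$.*

*(d) $\sum_{i=1}^n\mathbb Ef(y_iS)^2=O(N)$.*

We also need two estimates for a single coordinate. Put $W:=\min_j\varepsilon_jS_j$. For $0<a\le1$, concavity gives

$$0\le(S_0+W)^a-S_0^a\le\max(1,S_0^{a-1})\min(W,W^a).\tag{7}$$

The first factor on the right has all moments and is independent of $W$.

**Lemma 3.** *Let $k\ge1$ and $\varepsilon\in(0,1]^k$, with $\varepsilon_1$ the smallest entry. The following hold with constants depending only on $\alpha,\gamma,k$.*

*(a) For $0<a\le1$, $\varepsilon_1\le x\le1$ and every Borel function $\psi$,*
$$\mathbb P\bigl(|S_0^a-\psi(Y)|\ge ax/6,\ \ x\le\varepsilon_1S_1\le3x\bigr)\ge c\,G(x).$$

*(b) $\mathbb E\bigl((S_0+W)^{\kappa/2}-S_0^{\kappa/2}\bigr)^2\le C\rho(\varepsilon)$.*

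Both lemmas are proven in Appendix A.

*Proof of Theorem 2.* (a) We first check that the first coordinate is negligible, that is, $f(nP^0_1)^2=o_{\mathbb P}(N)$. For critical $f$ this holds because $f(n)^2=O(n^\kappa)$. For subcritical $f$ and any $a>0$,

$$\int_a^\infty n^{-\kappa}f(nx)^2\,\nu(dx)=\int_{na}^\infty f^2\,d\nu\to0.$$

This suffices, because $P^0_1$ is positive and has a density by (3).

Now pass to the decoupled setting. Let $\mathbf v$ consist of coordinates $2,\dots,n$ of the operator's output, and let $\mathbf 1$ be the all-ones vector. Choose orthonormal $\mathbf e,\mathbf e'$, as functions of $(Y_i)$, whose span contains $\bar\xi-\mathbf v$ and $\mathbf 1$. Projecting away from this span and using Lemma 2(b)(c), we get

$$\begin{aligned}\inf_{t\in\mathbb R}\|\xi-\mathbf v-t\mathbf 1\|^2&\ge\|\xi-\bar\xi\|^2-\langle\xi-\bar\xi,\mathbf e\rangle^2-\langle\xi-\bar\xi,\mathbf e'\rangle^2\\&=N\bigl(\mathbb ES^\kappa\,\mathcal R_f(\varepsilon)+o_{\mathbb P}(1)\bigr).\end{aligned}\tag{8}$$

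By Lemma 2(a), $\|\xi\|^2/N\to\mathbb ES^\kappa$. The lower bound follows on taking $t=0$. The operator $(0,\bar\xi)$ attains it by Lemma 2(b).

(b) Let $S',S''$ be conditionally independent samples from the law of $S_0$ given $Y$. Then

$$\mathbb E\operatorname{Var}(\Phi(S_0)\mid Y)=\tfrac12\mathbb E\|\Phi(S')-\Phi(S'')\|^2,$$

so (6) gives $\mathcal R_f\ge\mathcal R_*$. The conditional law has a density, so $S'\ne S''$ almost surely. It remains to show that (6) is strict when $s\ne s'$.

Equality would force $f(bx)=b^{\kappa/2}f(x)$ almost everywhere, with $b=s/s'\neq1$. The measure $f^2d\nu$ would then be invariant under dilation by $b$. Its total mass would be $0$ or $\infty$, which contradicts subcriticality.

(c) The quantity $\mathbb ES^\kappa\,\mathcal R_*$ is the least mean square error in estimating $S_0^{\kappa/2}$ from $Y$. The smallest entry of $Y$ is $S_0+W$, so Lemma 3(b) gives the upper bound.

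For the lower bound, apply Lemma 3(a) with $a=\kappa/2$ at each scale $x=4^l\varepsilon_1\le1$, $l\ge0$. The events are disjoint, so $\mathcal R_*\ge c\sum_xx^2G(x)$. Since $G$ is nonincreasing and $G(\varepsilon_1)=1$,

$$\int_x^{4x}uG(u)\,du\le8x^2G(x),\qquad\int_0^{\varepsilon_1}uG(u)\,du\le\varepsilon_1^2G(\varepsilon_1).$$

Hence $\rho(\varepsilon)\le9\sum_xx^2G(x)$. ∎

### 2.5 Proof of Theorem 1 and an Intuitive Explanation

Given $\mathbf D$, every $\varepsilon_j$ is of order $\pi$. We take $\pi\le1/2$ small enough that all $\varepsilon_j\le1$.

*Proof for $\lambda\le\kappa/2$.* Part (a) follows from Theorem 2 and (5).

Concavity gives $0\le xf_\lambda'(x)\le f_\lambda(x)$. For subcritical $f_\lambda$ and $s<s'$, Minkowski's Inequality therefore yields

$$\|\Phi(s')-\Phi(s)\|\le\int_s^{s'}\|\Phi(u)\|\frac{du}u=\frac2\kappa\bigl(s'^{\kappa/2}-s^{\kappa/2}\bigr).\tag{9}$$

The resulting bound is trivially true in the critical case as well. The first coordinate of each word vector is negligible, because $f_\lambda(n)^2=o(N)$.

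For the minimum, (4) and Lemma 2(a) show that

$$\mathcal B_n^2\to\frac{\mathbb E\|\Phi(S_0)-\Phi((1-\pi)(S_0+W))\|^2}{\mathbb ES^\kappa}\le C\bigl(\pi^2+\rho(\varepsilon)\bigr).\tag{10}$$

The inequality uses (9), Lemma 3(b) and $1-(1-\pi)^{\kappa/2}\le\pi$. Together with (5) and part (a), this proves (b).

For the average, put $B^j:=(1-\pi)(S_0+\varepsilon_jS_j)$. By Lemma 2(a),

$$\mathcal B_n^2\to\frac{\mathbb E\|\Phi(S_0)-\frac1k\sum_j\Phi(B^j)\|^2}{\mathbb ES^\kappa}.$$

The Triangle Inequality and the inequality in (10), applied to one word at a time, bound this by $C\pi^\alpha$.

Conversely, the $B^j$ are independent given $S_0$. So the numerator is at least $k^{-2}\mathbb E\operatorname{Var}(\Phi(B^1)\mid S_0)$. Let $S_1'$ be a further independent copy of $S$. By (6), this is at least

$$c\,\mathbb E\bigl((S_0+\varepsilon_1S_1)^{\kappa/2}-(S_0+\varepsilon_1S_1')^{\kappa/2}\bigr)^2\ge c\,\mathbb P(S_0\le1,\ S_1\le1,\ \varepsilon_1S_1'\ge3)\ge c\pi^\alpha.$$

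This proves (c). ∎

*Proof for $\kappa/2<\lambda\le1$.* Choose $t\le1$ with $\kappa<2\lambda t<\alpha$. Before reweighting, subadditivity and (2) give

$$\mathbb E\Bigl(\sum_ip_i^{2\lambda/\alpha}S_i^{2\lambda}\Bigr)^t\le\mathbb ES^{2\lambda t}\sum_ip_i^{2\lambda t/\alpha}<\infty.$$

So $\mathbf u(P):=(P_i^\lambda)_{i\ge1}$ lies in $\ell^2$ almost surely, for each $P^j$ and hence for each $Q^j$. Since $0\le(x+1/n)^\lambda-n^{-\lambda}\le x^\lambda$, dominated convergence gives

$$\lambda n^{-\lambda}\mathbf x_n(P)\to\mathbf u(P)\quad\text{in }\ell^2,\text{ almost surely}.\tag{11}$$

The norm of $\mathbf u(P^0)$ is positive and does not depend on $\pi$. The minimum and the average are continuous on $\ell^2$. It therefore suffices to bound absolute errors in approximating $\mathbf u(P^0)$, with a lower bound that is uniform over operators. We do so in the decoupled setting.

(a) Fix $x\in[\min_j\varepsilon_j,1]$, and put

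$$\chi(y):=\sup_v\mathbb P\bigl(|S_0^\lambda-v|<\lambda x/6\bigm|Y=y\bigr).$$

The supremum may be taken over rational $v$, so it is approached by Borel choices of $v$. Lemma 3(a) then gives $\mathbb E\chi(Y)\le1-cG(x)$.

Given all the $Y_i$, the operator's output is fixed and the $S^0_i$ are independent. Hence, except with probability at most $(1-cG(x))^{I-1}$, some coordinate $2\le i\le I$ has error at least

$$(D_0p_i)^{\lambda/\alpha}\lambda x/6\ge c\,xI^{-\lambda/\kappa}.$$

For $\eta>0$, use the two choices

$$(x,I)=\bigl(\min_j\varepsilon_j,\lceil\pi^{-\eta}\rceil\bigr)\qquad\text{and}\qquad(x,I)=\bigl(1,\lceil\pi^{-k\alpha-\eta}\rceil\bigr).$$

In both, $IG(x)\to\infty$. They give errors of at least $c\pi^{1+\eta\lambda/\kappa}$ and $c\pi^{k\lambda/\gamma+\eta\lambda/\kappa}$ respectively. Since $\eta$ is arbitrary, (a) follows.

(b) The first coordinate and the factor $1-\pi$ in (4) contribute $O_{\mathbb P}(\pi)$ to the error of the minimum. The remaining error is at most $\Delta$, where

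$$\Delta^2:=\sum_{i\ge2}(D_0p_i)^{2\lambda/\alpha}\bigl((S^0_i+W_i)^\lambda-(S^0_i)^\lambda\bigr)^2.$$

Take $b$ with $2\lambda t\le b\le2t$ and $b<k\alpha$. The variable $\min_jS_j$ has a finite moment of order $b$. So subadditivity and (7) give

$$\mathbb E\Delta^{2t}\le C\,\mathbb E\min(W^{2t},W^{2\lambda t})\le C\,\mathbb EW^b\le C\pi^b.$$

Thus $\Delta=O_{\mathbb P}(\pi^{b/2t})$. By taking $t$ close to $\kappa/(2\lambda)$, we can bring $b/2t$ arbitrarily close to $\min(1,k\lambda/\gamma)$. With (a), this proves (b).

(c) The argument for (b), applied to one word at a time, bounds the error of the average by $O_{\mathbb P}(\pi^{\min(1,\lambda/\gamma)-\eta})$ for every $\eta>0$. By (a), its exponent is at most $1$.

To see that it is also at most $\lambda/\gamma$, consider the event that $S^0_i\le1$ and $\varepsilon_1S^1_i\ge2(2k)^{1/\lambda}$. Its probability is at least $c\pi^\alpha$, so with probability tending to $1$ it occurs for some $2\le i\le\pi^{-\alpha-\eta}$. At that coordinate the average exceeds the true entry by at least

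$$(D_0p_i)^{\lambda/\alpha}\ge c\pi^{\lambda/\gamma+\eta\lambda/\kappa}.\qquad∎$$

Intuitively, say that a word is *contaminated* at coordinate $i$ if its tokens outside the phrase contribute more there than the phrase does. Because the tails are heavy, this has probability about $\pi^\alpha$. One contaminated word is enough to damage an average. The minimum is damaged only when all $k$ words are contaminated, which has probability about $\pi^{k\alpha}$. In that case the coincidence looks like a true context of the phrase, and no operator can reliably detect it.

For $\lambda\le\kappa/2$, many coordinates share the norm, and the squared bias reflects the fraction that are damaged. For larger $\lambda$, the most frequent damaged word decides the bias. Ordinary perturbations of size $\pi$ cap the exponent at $1$.

### 2.6 Sums of Arbitrary Embeddings

A summand sees only one word, so it cannot respond to the phrase without also responding to that word's other tokens. The inequality of Dembo, Kagan and Shepp (2001) quantifies this. We need the following version, whose short proof is recalled in Appendix A.

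**Lemma 4.** *Let $\mathbf S,\mathbf S'$ be independent sequences of independent copies of $S$, and let $\varepsilon>0$. For every bounded Borel function $\varphi$ of $\mathbf S+\varepsilon\mathbf S'$ with values in $\mathbb R^d$,*

$$\mathbb E\operatorname{Var}(\varphi\mid\mathbf S)\ge\varepsilon^\alpha\operatorname{Var}\mathbb E[\varphi\mid\mathbf S].$$

*Proof of Theorem 3.* Work first under $\widetilde{\mathbb P}_M$, given $\mathbf D$. Then $h$ is a function of $\mathbf S^0:=(S^0_i)_{i>M}$, and by (4), $h_j$ is a function of $\mathbf S^0+\varepsilon_j\mathbf S^j$. Put

$$\bar h_j:=\mathbb E[h_j\mid\mathbf S^0],\qquad\sigma_j^2:=\operatorname{Var}\bar h_j,\qquad\sigma_0^2:=\operatorname{Var}\Bigl(h-\sum_j\bar h_j\Bigr).$$

The $h_j$ are independent given $\mathbf S^0$. Applying in turn Lemma 4, the Cauchy-Schwarz Inequality and the Triangle Inequality, we obtain

$$\begin{aligned}\mathbb E\Bigl\|h-\sum_jh_j\Bigr\|^2&=\mathbb E\Bigl\|h-\sum_j\bar h_j\Bigr\|^2+\sum_j\mathbb E\operatorname{Var}(h_j\mid\mathbf S^0)\\&\ge\sigma_0^2+\sum_j\varepsilon_j^\alpha\sigma_j^2\ \ge\ \mathcal A\,(\sigma_0+\dots+\sigma_k)^2\ \ge\ \mathcal A\operatorname{Var}h.\end{aligned}$$

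Let $\tilde h(D_0)$ be the mean of $h$ in this calculation. Integrating over $\mathbf D$ gives

$$\widetilde{\mathbb E}_M\Bigl\|h-\sum_jh_j\Bigr\|^2\ge\widetilde{\mathbb E}_M\bigl[\mathcal A\,\|h-\tilde h(D_0)\|^2\bigr].$$

The two integrands lie in $[0,(k+1)^2]$ and $[0,4]$. Returning to the true law therefore costs at most $((k+1)^2+4)\delta_M$. Under the true law, $\mathbb E[\|h-\tilde h(D_0)\|^2\mid\mathbf D]\ge\operatorname{Var}(h\mid D_0)$. This proves the inequality.

To show sharpness, take $d=M$, index the coordinates by $M<i\le2M$, and define

$$E_0:=\{i:P^0_i>(p_i\sqrt M)^{1/\alpha}\},\qquad E_j:=\{i:Q^j_i>(1-\pi_j)(p_i\sqrt M)^{1/\alpha}\}\supseteq E_0.$$

With $u_j:=\mathcal A\varepsilon_j^{-\alpha}$, set

$$h:=\frac{\mathbf 1_{E_0}}{\sqrt{|E_0|}},\qquad h_j:=u_j\sqrt{1+\varepsilon_j^\alpha}\ \frac{\mathbf 1_{E_j}}{\sqrt{|E_j|}},$$

where an empty set gives the zero vector. These vectors lie in the unit ball because $u_j\le(1+\varepsilon_j^\alpha)^{-1}$.

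Work again under $\widetilde{\mathbb P}_M$, given $\mathbf D$. Put $z:=(\sqrt M/D_0)^{1/\alpha}$ and $q:=\mathbb P(S>z)\asymp M^{-1/2}$. An index belongs to $E_0$ with probability $q$. By stability, it belongs to $E_j$ with probability $(1+\varepsilon_j^\alpha+o(1))q$. For distinct $j,l\ge1$ and $0<\eta<1$,

$$q\le\mathbb P(i\in E_j\cap E_l)\le\mathbb P(S>(1-\eta)z)+\mathbb P(\varepsilon_jS>\eta z)\,\mathbb P(\varepsilon_lS>\eta z),$$

so this probability is $(1+o(1))q$. All the set sizes are binomial with diverging means. Hence, in probability,

$$|E_j|/|E_0|\to1+\varepsilon_j^\alpha,\qquad|E_j\cap E_l|/|E_0|\to1.\tag{12}$$

Expanding the square, we find

$$\Bigl\|h-\sum_jh_j\Bigr\|^2\to\Bigl(1-\sum_ju_j\Bigr)^2+\sum_j\varepsilon_j^\alpha u_j^2=\mathcal A.$$

By boundedness and Lemma 1, the left side of the theorem tends to $\mathbb E\mathcal A$.

For the right side, symmetry among the coordinates gives $\|\tilde h(D_0)\|^2\le q\to0$. Let $\hat h(D_0)$ be the true conditional mean of $h$. Then

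$$\mathbb E\|\hat h\|^2=\mathbb E\langle h,\hat h\rangle\le\mathbb E\|\tilde h\|+2\delta_M\to0.$$

Since $\|h\|=1$ with probability tending to $1$, we get $\operatorname{Var}(h\mid D_0)\to1$ in probability. So the right side also tends to $\mathbb E\mathcal A$. ∎

*Remark 3.* By (12), the normalized indicator of $E_1\cap E_2$ approximates this $h$ with vanishing error. Thus no positive lower bound holds when both the embedding and the operator are free.

## 3 Applications

### 3.1 The Linear Bias Bound

Tian et al. center each vector to have mean entry zero, subtract the centroid of the phrase vectors, and scale to mean norm $1$. We read averages over phrases as expectations. With $\Pi$ the projection orthogonal to $\mathbf 1$, their phrase vector is then

$$\mathbf w_n:=c_n\Pi\bigl(\mathbf x_n(P^0)-\mathbb E\mathbf x_n(P^0)\bigr),$$

where $c_n$ is chosen so that $\mathbb E\|\mathbf w_n\|=1$.

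**Corollary 1.** *In the model of Definition 1, let $k=2$ and $f=f_\lambda$ with $\lambda\le\kappa/2$. There is $c>0$, independent of the $\pi_j$, such that every operator satisfies*

$$\|\mathbf w_n-\mathrm{COMP}_n\|^2\ge cD_0^\gamma\,\mathcal R_*(\varepsilon)-o_{\mathbb P}(1).$$

*In particular, if $\pi_1=\pi_2=\pi$, then for every constant $K$ and every operator,*

$$\lim_{\pi\to0}\limsup_{n\to\infty}\mathbb P\bigl(\|\mathbf w_n-\mathrm{COMP}_n\|\le K\pi\bigr)=0.$$

*Proof.* Let $N^\circ$ be the value of $N$ at $D_0=1$, so that $N/N^\circ\to D_0^\gamma$. We claim that $\mathbb E\|\mathbf x_n(P^0)\|\le C\sqrt{N^\circ}$.

Suppose first that $\theta\ge0$. Monotonicity and concavity give $f(x/T)\le\max(1,1/T)f(x)$. Before reweighting, $T^{-\theta}\max(1,1/T)$ is square integrable. The claim follows from (3), the Cauchy-Schwarz Inequality and Lemma 2(d).

For $\theta<0$, stick-breaking writes a draw as a mixture of a point mass and a draw $P'$ with parameter $\theta+\alpha>0$ (Pitman and Yor 1997). Then $\|\mathbf x_n(P^0)\|\le f(n)+\|\mathbf x_n(P')\|$, and the claim follows again.

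Consequently $c_n^2\ge c/N^\circ$. The deterministic centroid and scale can be absorbed into the operator, and $\Pi$ changes $\mathbf x_n(P^0)$ by a multiple of $\mathbf 1$. So (8) and Theorem 2(b) give the first assertion. The second follows because, by Theorem 2(c), $\mathcal R_*(\varepsilon)/\pi^2\to\infty$ almost surely. ∎

The corollary also shows that $\|\mathbf w_n\|$ does not converge to $1$ in this model. Take the zero operator and $\pi=1/2$. The lower bound is then an unbounded random variable, as one sees by making $D_0$ large while keeping both $\varepsilon_j$ in $[1/2,1]$.

### 3.2 The Choice of Transform

By Theorem 2(b) and (9), every $\lambda<\kappa/2$ satisfies

$$\sqrt{\mathcal R_*}<\sqrt{\mathcal R_{f_\lambda}}\le\frac2\kappa\sqrt{\mathcal R_*}.$$

The critical power is the best in this range, and the logarithm loses at most a factor $2/\kappa$. As both discounts approach $1$, the critical power approaches the square root. Lebret and Collobert (2014) and Stratos et al. (2015) recommend the square root on different grounds.

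Larger powers can have better exponents, but at a price. By (11), when $\lambda>\kappa/2$, finitely many context words carry almost all of the norm, however large the lexicon. Thus $\kappa/2$ is the largest power for which each fixed context word has negligible weight.

### 3.3 Dimension Reduction

Once the context-side parameters are fixed, methods such as SVD and skip-gram assign to a target a vector determined by its context distribution. If the $M$ most frequent context words are discarded and the vectors have unit length, Theorem 3 applies to their average. The loss function and the dimension play no role.

Let all $\pi_j=\pi$, and suppose that $\mathbb E\operatorname{Var}(h\mid D_0)\ge v>0$. This says that the embedding records more about a phrase than its diversity. We have

$$\mathcal A\ge\pi^\alpha V,\qquad V:=\Bigl(1+\sum_{j\ge1}D_0/D_j\Bigr)^{-1}.$$

Choose $t>0$ with $\mathbb P(V<t)\le v/2$. Since $\operatorname{Var}(h\mid D_0)\le1$, Theorem 3 gives

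$$\mathbb E\Bigl\|h-\sum_jh_j\Bigr\|^2\ge\frac{tv}2\,\pi^\alpha-\bigl((k+1)^2+4\bigr)\delta_M.$$

As $M\to\infty$, no such embedding gives addition a root mean square bias of smaller order than $\pi^{\alpha/2}$. This remains true if each word position has its own nonlinear encoder.

## 4 Related Work

The closest work is Tian et al. (2017). The notion of bias, the mixture decomposition, the smoothed power transforms and the proposal to use the Hierarchical Pitman-Yor Process are theirs. Later accounts explain vector arithmetic through latent variables or paraphrase conditions (Arora et al. 2016; Gittens et al. 2017; Allen and Hospedales 2019; Ethayarajh et al. 2019; Naito et al. 2021). Frandsen and Ge (2019) derive a tensor correction to addition in a syntactic model. These works justify particular operators. We know of no published lower bound in terms of collocation strength that covers all operators, or sums of arbitrary embeddings.

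Composition by intersecting contexts, including the minimum, has been studied by Weir et al. (2016); see also Kober et al. (2016). Our contribution there is the optimality of its exponent.

The representation (3) is classical. The product $\alpha\gamma$ and the factor $D^\gamma$ also appear in the growth of the number of distinct words in hierarchical processes (Camerlenghi et al. 2019; Bassetti et al. 2020; Favaro et al. 2025). Feng and Paguyo (2026) study power sums of the weights as the concentration parameters grow, whereas we keep those parameters fixed.

Lemma 3(a) is a two-point argument in the manner of Le Cam. Lemma 4 is not new: it is the inequality of Dembo et al. (2001) applied to stable sequences. See Bryc et al. (2005) and Chang and Chen (2024) for extensions to infinite variance and to random vectors.

## 5 Conclusion

For independent draws from the Hierarchical Pitman-Yor Process, we have determined the best possible exponent of composition for every power transform with $\lambda\le1$. We have also found the exact limiting optimum for subcritical and critical transforms, and a sharp limit for sums of bounded embeddings that discard frequent words. Whenever the exponent of the average is below $1$, the parameter-free minimum strictly improves on it.

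These are asymptotic statements about a model, and their constants are not uniform as the discounts approach $1$. They also concern bias alone. The minimum may be more sensitive than the average to sampling error, and we have not compared the two on finite corpora.

## Appendix A. Proofs of Lemmas

*Proof of Lemma 2.* By (2), $iy_i^\kappa/m=i(p_i/Z)^\gamma$. This does not depend on $n$, is bounded, and tends to $1$ as $i\to\infty$. In particular,

$$y_i^\alpha\le C(m/i)^{1/\gamma}.$$

Note also that $m\to\infty$ and $m/n\to0$.

*Step 1: a uniform bound.* For tame $B$ and any $f\in L^2(\nu)$,

$$\sum_{i\ge1}\mathbb Ef(y_iB)^2\le C\int_0^\infty f(x)^2\sum_{i\ge1}\min\bigl(1,(y_i/x)^\alpha\bigr)\frac{dx}x\le Cm\|f\|_\nu^2.\tag{13}$$

Here we used

$$\sum_{i\ge1}\min\bigl(1,(y_i/x)^\alpha\bigr)\le C\int_0^\infty\min\bigl(1,(mx^{-\kappa}/z)^{1/\gamma}\bigr)dz\le Cmx^{-\kappa}.$$

This proves (d) in the subcritical case.

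*Step 2: continuous $f$ with compact support in $(0,\infty)$.* Let $\zeta(y)$ denote either $\sum_la_lf(yB^l)$ or $f(yS_0)-\mathbb E[f(yS_0)\mid Y]$. The function $u(y):=\mathbb E\zeta(y)^2$ is continuous and at most $C\min(1,y^\alpha)$.

For each $z>0$ we have $y_{\lceil mz\rceil}\to z^{-1/\kappa}$ and $u(y_{\lceil mz\rceil})\le C\min(1,z^{-1/\gamma})$. Dominated convergence gives

$$\frac1m\sum_{i=2}^nu(y_i)\to\int_0^\infty u(z^{-1/\kappa})\,dz=\int u\,d\nu.$$

By Fubini's Theorem, this is $\|f\|_\nu^2$ times the limit claimed in (a) or (b). The summands in (a) and (b) are independent, nonnegative and uniformly bounded, so their sums have variance $O(m)$. Chebyshev's Inequality proves both parts.

For (c), condition on all the $Y_i$. The variables $\xi_i-\bar\xi_i$ are then independent and centered, so

$$\mathbb E\bigl[\langle\xi-\bar\xi,\mathbf e_n\rangle^2\bigm|(Y_i)_i\bigr]\le\max_i\operatorname{Var}(\xi_i\mid Y_i).\tag{14}$$

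The right side is bounded, which proves (c).

*Step 3: general subcritical $f$.* Divide the quantities in (a)–(c) by $m$ in place of $N$, and take square roots. The results are random seminorms in $f$. By (13), their second moments are at most $C\|f\|_\nu^2$, uniformly in $n$. Their claimed limits are also seminorms bounded by $C\|f\|_\nu$. The functions of Step 2 are dense in $L^2(\nu)$, so the limits extend to all subcritical $f$.

*Step 4: critical $f$.* Replace $f(y_iB_i)$ by $(2/\kappa)(y_iB_i)^{\kappa/2}$ for $i\le m$, and by $0$ for $i>m$. For $i\le m$, each change is at most $2/\kappa$. For $i>m$, we use $f(x)^2\le C\min(x^2,x^\kappa)$ and $\kappa<\alpha$ to get

$$\mathbb Ef(y_iB)^2\le Cy_i^\alpha\int_0^\infty\min(x^2,x^\kappa)x^{-1-\alpha}dx\le C(m/i)^{1/\gamma}.$$

The expected sum of squared changes is therefore $O(m)=o(N)$. Conditional expectation does not increase it.

After the replacement, (a), (b) and (d) concern sums of independent, identically distributed integrable variables with weights $w_i:=y_i^\kappa/(m\ln m)$, $i\le m$. These satisfy $\sum_iw_i\to1$ and $\max_iw_i\to0$. This gives (d), and truncation followed by Chebyshev's Inequality gives (a) and (b).

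For (c), put $V_i:=\operatorname{Var}((S^0_i)^{\kappa/2}\mid Y_i)$. By (14), it suffices to show that $\mathbb E\max_iw_iV_i\to0$. For every $L$,

$$\mathbb E\max_iw_iV_i\le L\max_iw_i+\mathbb E[V_2;V_2>L]\sum_iw_i.$$

Let $n\to\infty$ and then $L\to\infty$. ∎

*Proof of Lemma 3.* (a) Put $\ell_j:=\max(x,\varepsilon_j)$, so that $\ell_1=x$, and let

$$\mathcal K:=[1,3]\times\prod_j[\ell_j,3\ell_j].$$

Since $g(u)\ge cu^{-1-\alpha}$ for $u\ge1$, the density of $(S_0,\varepsilon_1S_1,\dots,\varepsilon_kS_k)$ on $\mathcal K$ is at least $cG(x)/\prod_j\ell_j$.

Take $(s,\mathbf z)\in[1,2]\times\prod_j[2\ell_j,3\ell_j]$. The points $(s,\mathbf z)$ and $(s+x,\mathbf z-x\mathbf 1)$ both lie in $\mathcal K$ and give the same $Y$. Since $(s+x)^a-s^a\ge ax/3$, the error of $\psi$ is at least $ax/6$ at one of them. Translation preserves volume, so the points of $\mathcal K$ with such an error have volume at least $\frac12\prod_j\ell_j$. Multiplying by the density bound proves (a).

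(b) Independence gives $\mathbb P(W>x)\le CG(x)$ for all $x>0$. By (7), the expectation in question is at most

$$C\,\mathbb E\min(W^2,W^\kappa)\le C\int_0^1xG(x)\,dx+C\int_1^\infty x^{\kappa-1}G(x)\,dx.$$

For $x\ge1$ we have $G(x)=x^{-k\alpha}G(1)$. Since $\kappa<k\alpha$ and $G(1)\le2\rho(\varepsilon)$, both terms are at most $C\rho(\varepsilon)$. ∎

*Proof of Lemma 4.* Let $X(\cdot)$ be a sequence of independent $\alpha$-stable subordinators, with natural filtration $(\mathcal F_u)$, and put $t:=1+\varepsilon^\alpha$. Then $(\mathbf S,\mathbf S+\varepsilon\mathbf S')$ has the law of $(X(1),X(t))$.

Take integers $1\le a\le b$ with $at/b\ge1$. The variable $\varphi$ is a symmetric function of the $b$ independent, identically distributed increments of $X$ over intervals of length $t/b$. Let $v_l$ be the variance of a term of order $l$ in its orthogonal Hoeffding decomposition. Then

$$\operatorname{Var}\mathbb E[\varphi\mid X(1)]\le\operatorname{Var}\mathbb E[\varphi\mid\mathcal F_{at/b}]=\sum_{l\ge1}\binom alv_l\le\frac ab\sum_{l\ge1}\binom blv_l=\frac ab\operatorname{Var}\varphi.$$

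Letting $a/b$ decrease to $1/t$ gives $\operatorname{Var}\varphi\ge(1+\varepsilon^\alpha)\operatorname{Var}\mathbb E[\varphi\mid\mathbf S]$. The law of total variance completes the proof. ∎
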